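# SIFT: Making the Cost of Compression Additive in Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression saves bandwidth in federated learning, but its noise gives Byzantine workers room to hide. Zhu and Ling proved that their BROADCAST algorithm converges linearly on strongly convex finite sums when the compression is very mild. Later methods allow any compression variance $\delta$, but their round counts multiply $\delta$ by a power of the condition number $\kappa$. We remove this product for convex sample costs. Consider $W$ workers with $J$ samples each, of which at most $B<W/2$ are Byzantine. Our algorithm, SIFT, halves its optimization error in $O(\delta+\min\{\sqrt\kappa,\sqrt{W/B}\})$ compressed rounds and $O(J+\sqrt{J\kappa})$ sample gradients per worker. Its asymptotic learning error has the optimal order and does not depend on $\delta$. For zero-respecting algorithms, we prove that the round count is optimal up to logarithmic factors, and that for large $\kappa$ the gradient count is optimal in the same sense among algorithms using so few rounds. An extension covers non-convex sample costs and bounds the optimality gap.

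## 1 Introduction

In federated learning, a master node trains a model on data that remain with the workers. The uplink is usually the scarce resource, so the workers compress what they send. Some workers may also be Byzantine and send arbitrary messages. These two difficulties interact, because a malicious message is harder to recognize among noisy ones.

Zhu and Ling [1] addressed both with BROADCAST, which combines SAGA, gradient difference compression and the geometric median. Let $\mu$ be the strong convexity constant and $\sigma^2$ the outer variation of the regular workers, and write
$$\alpha:=\frac BW,\qquad C_\alpha:=\frac{2-2\alpha}{1-2\alpha},\qquad \rho:=\frac{B}{W-2B}.$$
Their main theorem [1, Theorem 4] requires $\delta C_\alpha^2\le 1/(56\kappa^2)$. It halves the optimization error in $O(C_\alpha J^2\kappa^2)$ rounds and leaves a squared distance $O(C_\alpha^2\sigma^2/\mu^2)$ to the solution. Subsequent work removed the restriction on $\delta$ and reduced the error [2, 3], or obtained acceleration without compression [5, 6].

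This paper asks how many compressed rounds are needed to reach the optimal error $O(\rho\sigma^2/\mu^2)$. We answer with SIFT (Sliding with Integrated Filtering of Transmissions). The workers run variance-reduced local steps and transmit compressed Lagrange multipliers. The master node judges each worker by its accumulated messages, in which honest compression noise averages out. The contributions are the following.

- **Additive cost of compression.** For every $\delta\ge0$ and $B<W/2$, SIFT converges linearly to the error $O(\rho\sigma^2/\mu^2)$, with $O(\delta+\min\{\sqrt\kappa,\sqrt{W/B}\})$ rounds and $O(J+\sqrt{J\kappa})$ gradients per halving (Theorem 3).
- **Lower bounds.** Both terms of the round count are necessary. For large $\kappa$, so is the gradient count, unless many more rounds are used (Theorem 1).
- **General costs.** Under the assumptions on the costs used in [1], which allow non-convex samples, we obtain an accelerated rate and an optimality gap of the optimal order, for every $\delta$ (Theorem 4).

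### 1.1 Related Works

The table gives the order of the work that each guarantee needs to halve the optimization error, for convex sample costs. The errors of [3, 6] are quoted for $\alpha$ below a fixed constant.

| Method | Rounds | Gradients per worker | Squared distance |
|---|---|---|---|
| BROADCAST [1], only for $\delta\le\frac1{56C_\alpha^2\kappa^2}$ | $C_\alpha J^2\kappa^2$ | $C_\alpha J^2\kappa^2$ | $C_\alpha^2\sigma^2/\mu^2$ |
| Byz-DASHA-PAGE [3] | at least $\kappa(1+\delta\sqrt\alpha)$ | at least $\kappa$ | $\alpha\sigma^2/\mu^2$ |
| Accelerated method of [6], no compression | $\sqrt\kappa$ | $J\sqrt\kappa$ | $\alpha\sigma^2/\mu^2$ |
| **SIFT** | $\delta+\min\{\sqrt\kappa,\sqrt{W/B}\}$ | $J+\sqrt{J\kappa}$ | $\rho\sigma^2/\mu^2$ |

The best linear rate we know for this problem with compression is that of Byz-DASHA-PAGE [3], which improves on [2]. Its entry above follows from its step size. Recent momentum methods [4] treat general stochastic gradients and do not attain accelerated dependence on $\kappa$. The papers [2–4] also cover non-convex $f$, and [3, 6] allow heterogeneity that grows with the gradient. Our comparison concerns the strongly convex setting of [1]. The lower bound on the learning error is known [7, 8].

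Without attacks, exact optimization takes $\delta+\sqrt\kappa(1+\delta/\sqrt W)$ rounds per halving, up to logarithms [9]. Local training is combined with compression, also without attacks, in [10].

SIFT borrows several tools.

- The primal-dual iteration follows Chambolle and Pock [11] and the communication sliding of Lan, Lee and Zhou [12]. The latter already shows that, without attacks or compression, $O(1/\sqrt\varepsilon)$ rounds suffice for accuracy $\varepsilon$ regardless of smoothness.
- Monitoring running sums of messages and of inner products is due to Alistarh, Allen-Zhu and Li [13], who use known thresholds and identically distributed data. Online filtering is also studied in [14], and normalization by a running radius appears in [15].
- The local steps adapt Katyusha and MiG [16, 17]. Compressing differences comes from [18].

The new ingredients are a filter that needs no noise scale, and its joint analysis with the primal-dual iteration, which makes $\delta$ additive.

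## 2 Problem Formulation

The workers form a set $\mathcal W$ of size $W$. An unknown subset $\mathcal R$ of size $R\ge W-B$ is regular, where $1\le B<W/2$. The goal is to find
$$x^*=\arg\min_{x\in\mathbb R^p}f(x):=\frac1R\sum_{\omega\in\mathcal R}f_\omega(x),\qquad f_\omega(x):=\frac1J\sum_{j=1}^Jf_{\omega,j}(x).$$
The Byzantine workers may collude. They know all data and everything generated so far, including the current messages of the regular workers, but they cannot foresee future random draws.

In one *round*, the master node may broadcast an uncompressed vector, the workers compute locally, and each worker returns one compressed vector. The initial point is $\hat x^0$, and $\Delta_f:=f(\hat x^0)-f(x^*)$.

### 2.1 Robust Aggregation

We use a rule of Nemirovski and Yudin, as presented in [19]. Unlike the geometric median, it can be computed exactly. Given points $\{h_\omega\}_{\omega\in\mathcal W}$, assign to each point the smallest radius of a closed ball around it that contains more than $W/2$ of the points. Let $\operatorname{maj}\{h_\omega\}$ be a point of smallest radius.

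**Lemma 1.** *For every $x\in\mathbb R^p$,*
$$\|\operatorname{maj}\{h_\omega\}-x\|^2\le\frac{9C_\alpha}R\sum_{\omega\in\mathcal R}\|h_\omega-x\|^2 .$$

The proof is in Appendix B.

### 2.2 Compressors

**Definition 1 (Unbiased compressor).** A random map $\mathcal Q$ is unbiased with parameter $\delta\ge0$ if $E\mathcal Q(x)=x$ and $E\|\mathcal Q(x)-x\|^2\le\delta\|x\|^2$ for all $x$.

Different calls use independent randomness. We write $\mathcal Q_m(x)$ for the average of $m$ calls on the same input. It costs $m$ rounds and is unbiased with parameter $\delta/m$.

### 2.3 Assumptions

**Assumption 1 (Strong convexity and smoothness).** The function $f$ is $\mu$-strongly convex, and every regular sample cost $f_{\omega,j}$ has an $L$-Lipschitz gradient. We set $\kappa:=L/\mu$.

**Assumption 2 (Bounded outer variation).** For all $x$, $\frac1R\sum_{\omega\in\mathcal R}\|\nabla f_\omega(x)-\nabla f(x)\|^2\le\sigma^2$.

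**Assumption 3 (Local convexity).** Every regular $f_{\omega,j}$ is convex, and every regular $f_\omega$ is $\mu$-strongly convex.

Assumptions 1 and 2 are those used in [1], where smoothness of the samples enters through the SAGA variance bound [1, Lemma 3]. Assumption 3 holds for regularized logistic regression and ridge regression. Under it, our upper bounds do not need Assumption 2 and involve only
$$\sigma_*^2:=\frac1R\sum_{\omega\in\mathcal R}\|\nabla f_\omega(x^*)\|^2 ,$$
which is always finite and at most $\sigma^2$. Theorem 4 drops Assumption 3.

## 3 Limits of Byzantine-Robust Compressed Learning

No algorithm can guarantee a mean squared distance below $\rho\sigma^2/\mu^2$ (see [7, 8] and Appendix A). We first determine what it costs to come within a constant factor of this error.

The *frontier* of a node is the largest index of a nonzero coordinate in any gradient it has evaluated or any vector it has received. It is zero initially. An algorithm is *zero-respecting* if all its gradient queries, transmitted vectors and outputs vanish beyond the frontier of the node producing them. This includes the usual linear-span methods started at zero. The *gradient time* is the sum, over rounds, of the largest number of sample gradients evaluated by a regular worker in that round.

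**Theorem 1 (Lower bounds).** *Fix $C\ge1$ and $\sigma>0$. Suppose an algorithm with $N\ge1$ rounds guarantees $E\|\hat x-x^*\|^2\le C\rho\sigma^2/\mu^2$ for every compressor with parameter $\delta$, every attack, and every problem, in any dimension, that satisfies Assumptions 1–3 with $\hat x^0=0$ and $\Delta_f\le300\sqrt\kappa\,C\rho\sigma^2/\mu$. Then:*

1. *$N\ge(1+\delta)/(4000C)$.*
2. *If the algorithm is zero-respecting, then $N\ge\min\{\sqrt\kappa,\sqrt{W/B}\}/(64\sqrt C)$, however much it computes locally.*
3. *If it is zero-respecting and $\kappa\ge C_0JN^2\ln^2(WN)$, where $C_0$ is an absolute constant, then its worst-case gradient time is $\Omega(\sqrt{J\kappa})$.*

The proof is in Appendix A. Parts 1 and 2 force the sum of two quantities. Transmitting every message of an uncompressed method accurately would cost their product. The next two sections show that the sum is attainable.

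## 4 Reducing Stochastic Noise

Our methods run in epochs. Between epochs, worker $\omega$ keeps a local model $v_\omega$, and both the worker and the master node keep an approximation $h_\omega$ of it. Initially $v_\omega=h_\omega=\hat x^0$.

An epoch has $K$ blocks of $n$ local steps. Given $K$, set
$$n:=\Big\lceil\frac{2^7J+2^{15}\sqrt{J\kappa}}K\Big\rceil,\qquad I:=Kn,\qquad\theta:=\frac{64J}I,\qquad\gamma:=\frac{2^{12}}{\mu K}.\tag1$$
In block $k=0,\dots,K-1$, the worker holds a vector $\tilde y_\omega^k$ and works on the tilted cost $f_\omega(z)-\langle\tilde y_\omega^k,z\rangle$. We omit the index $\omega$ on the iterates. Start from $z^0=w^0=u^0=v$. For $i=kn,\dots,(k+1)n-1$, draw a sample $j$ uniformly and compute
$$\begin{aligned}
a^i&=\theta z^i+(1-\theta)w^i,\\
g^i&=\nabla f_{\omega,j}(a^i)-\nabla f_{\omega,j}(w^i)+\nabla f_\omega(w^i),\\
z^{i+1}&=\frac{nz^i+u^k-\gamma(g^i-\tilde y^k)}{n+1},\\
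b^i&=\theta z^{i+1}+(1-\theta)w^i .
\end{aligned}\tag2$$
If $J$ divides $i+1$, the anchor $w^{i+1}$ is the average of $b^{i-J+1},\dots,b^i$. Otherwise $w^{i+1}=w^i$. After the block, $u^{k+1}$ is the average of its $n$ points $z^{i+1}$. The epoch ends with
$$v_\omega^+=\frac1I\sum_{i<I}b_\omega^i,\qquad h_\omega^+=h_\omega+\mathcal Q_{\lceil8(1+\delta)\rceil}(v_\omega^+-h_\omega),\qquad\hat x^{t+1}=\operatorname{maj}\{h_\omega^+\}.\tag3$$
It uses at most $3I+J$ sample gradients per worker.

The simplest choice is $K=1$ and $\tilde y^0=0$. We call it the *uncoupled method*. It is a compressed form of the known one-round approach that robustly aggregates local minimizers [20].

**Theorem 2 (Convergence of the uncoupled method).** *Under Assumptions 1 and 3, for all $\delta\ge0$ and $B<W/2$,*
$$E\|\hat x^t-x^*\|^2\le2^{-t}\cdot162\,C_\alpha\Big(\frac{\Delta_f}\mu+\frac{\sigma_*^2}{2\mu^2}\Big)+\frac{27}2\,\frac{C_\alpha\sigma_*^2}{\mu^2}.$$

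The proof is in Appendix B. This method does not need to know $B$. Its error has the optimal order when $\alpha>1/4$, since then $C_\alpha<6\rho$. For small $\alpha$, the error is too large by a factor of order $W/B$, and the workers must cooperate.

## 5 SIFT: Reducing Both Communication & Learning Error

We couple the workers through the Lagrangian
$$\frac1R\sum_{\omega\in\mathcal R}\big[f_\omega(u_\omega)+\langle y_\omega,x-u_\omega\rangle\big].$$
Each worker updates $u_\omega$ and its multiplier $y_\omega$. The master node moves $x$ against the average multiplier.

### 5.1 Filtering Compressed Multipliers

An epoch should take $O(\delta+K)$ rounds, so each of its $K$ multipliers can use only about $1+\delta/K$ rounds. The received vector $q_\omega^k$ may then have variance $K$ times the squared norm of the multiplier. A bound on the aggregation error of each separate step would inherit this factor. We therefore control the accumulated error instead.

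Let $x^0,x^1,\dots$ be the master node's iterates within an epoch. Put $r^k:=\max_{l\le k}\|x^l-x^0\|$ and $\nu^k:=(x^k-x^0)/r^k$, with $0/0:=0$. Define the linear map
$$\Lambda^kq:=\big(q,\ \langle q,\nu^k\rangle,\ (0,\dots,0,q,0,\dots,0)\big)\in\mathbb R^p\times\mathbb R\times(\mathbb R^p)^K,$$
where the last $q$ occupies slot $k$. Note that $\|\Lambda^kq\|^2\le3\|q\|^2$. The *load* of worker $\omega$ is
$$M_\omega^k:=\max_{l\le k}\|S_\omega^l\|,\qquad S_\omega^k:=\sum_{l\le k}\Lambda^lq_\omega^l .$$
It can be maintained with $O(p)$ memory per worker, because
$$\|S_\omega^k\|^2=\Big\|\sum_{l\le k}q_\omega^l\Big\|^2+\Big(\sum_{l\le k}\langle q_\omega^l,\nu^l\rangle\Big)^2+\sum_{l\le k}\|q_\omega^l\|^2 .$$

Let $\bar M^k$ be the $(2B+1)$-th largest load at step $k$. Starting from $\Gamma^{-1}=0$, the threshold and the accepted set are
$$\Gamma^k:=\begin{cases}\Gamma^{k-1},&\bar M^k\le\Gamma^{k-1},\\2\bar M^k,&\text{otherwise},\end{cases}\qquad\mathcal A^k:=\{\omega\in\mathcal W:M_\omega^k\le\Gamma^k\}.\tag4$$

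**Lemma 2 (Accumulated error of the filter).** *For arbitrary messages and every $k$,*
$$\Big\|\sum_{l\le k}\Lambda^l\Big(\sum_{\omega\in\mathcal A^l}q_\omega^l-\sum_{\omega\in\mathcal R}q_\omega^l\Big)\Big\|\le20\Big(B\sum_{\omega\in\mathcal R}(M_\omega^k)^2\Big)^{1/2}.$$

The proof is in Appendix C. The right-hand side involves only regular workers. In their loads, the compression noise of an entire epoch is comparable to the accumulated signal.

### 5.2 SIFT Algorithm Outline

For $\alpha>1/4$, SIFT is the uncoupled method. For $\alpha\le1/4$, it repeats Algorithm 1 with the parameters (1) and
$$\lambda:=\min\Big\{32L,\ \frac{2^{-40}\mu}\alpha\Big\},\qquad K:=\Big\lceil2^{10}\sqrt{\lambda/\mu}\Big\rceil,\qquad\eta:=\frac\lambda K,\qquad m:=\Big\lceil\frac{1+\delta}K\Big\rceil.\tag5$$

**Algorithm 1: epoch $t$ of SIFT**

1. The master node broadcasts $x^0=\hat x^t$ and resets the filter.
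2. Each regular worker sets $z_\omega^0=w_\omega^0=u_\omega^0=v_\omega$. It sets $y_\omega^0=\nabla f_\omega(v_\omega)$ if $\lambda=32L$, and $y_\omega^0=0$ otherwise.
3. For $k=0,\dots,K-1$:
   - Each regular worker forms $\tilde y_\omega^k=y_\omega^k+\eta(x^k-u_\omega^k)$ and sends $q_\omega^k=\mathcal Q_m(\tilde y_\omega^k)$.
   - The master node computes $\mathcal A^k$ by (4) and broadcasts $x^{k+1}=x^k-\frac\gamma W\sum_{\omega\in\mathcal A^k}q_\omega^k$.
   - Each regular worker runs block $k$ of (2) and sets $y_\omega^{k+1}=y_\omega^k+\eta(x^{k+1}-u_\omega^{k+1})$.
4. The epoch ends with (3).

The algorithm uses the bound $B$. It needs neither $\sigma_*$ nor the distance to the solution.

### 5.3 Theoretical Analysis

The main difficulty is a feedback loop. The aggregation error is bounded through the size of the multipliers, and that size depends on earlier aggregation errors. The choice $\lambda=O(\mu/\alpha)$ makes this loop contract. Limiting $\lambda$ in this way costs a squared distance $O(\sigma_*^2/(\lambda\mu))$, which has the order of the unavoidable error.

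**Theorem 3 (Convergence of SIFT).** *Under Assumptions 1 and 3, for all $\delta\ge0$ and $1\le B<W/2$, SIFT satisfies*
$$E\|\hat x^t-x^*\|^2\le2^{-t}\Delta_1+\Delta_2,\qquad\Delta_1:=\frac{162\,C_\alpha\Delta_f}\mu,\qquad\Delta_2:=C_1\,\frac B{W-2B}\,\frac{\sigma_*^2}{\mu^2},$$
*where $C_1$ is an absolute constant. Each epoch takes*
$$O\Big(\delta+\min\big\{\sqrt\kappa,\sqrt{W/B}\big\}\Big)\ \text{rounds}\qquad\text{and}\qquad O\big(J+\sqrt{J\kappa}\big)\ \text{gradient time}.$$

The proof is in Appendix C. On the problems of Theorem 1, $O(\log(C_\alpha\kappa))$ epochs reach the error $2C_1\rho\sigma^2/\mu^2$. The lower bounds are therefore matched up to this factor.

Compression with $\delta\le\min\{\sqrt\kappa,\sqrt{W/B}\}$ does not change the order of the round count. With rand-1 sparsification, where $\delta=p-1$, a worker uploads only $O(p+\min\{\sqrt\kappa,\sqrt{W/B}\})$ coordinates per epoch. The corresponding counts are $p\sqrt\kappa$ for [6] and at least $p\kappa\sqrt\alpha$ for [3]. If an iteration allows one sample gradient and one compressed message, as in [1], an epoch takes $O(\delta+J+\sqrt{J\kappa})$ iterations.

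Running SIFT inside a proximal loop removes Assumption 3 and controls the optimality gap.

**Theorem 4 (Convergence without local convexity).** *Let Assumptions 1 and 2 hold, and let $\ell\in[\mu,L]$ be such that every regular $f_{\omega,j}+\frac\ell2\|\cdot\|^2$ is convex. For all $\delta\ge0$, $1\le B<W/2$ and $t\ge1$, the method of Appendix D returns $\hat x$ with*
$$Ef(\hat x)-f(x^*)\le3\cdot2^{-t}\Delta_f+200\,C_1\frac{\rho\sigma^2}\mu .$$
*It uses $O\big((t\sqrt{\ell/\mu}+\log\kappa)\log(C_\alpha\kappa)\big)$ epochs. Each takes $O(\delta+\min\{\sqrt{L/\ell},\sqrt{W/B}\})$ rounds and $O(J+\sqrt{JL/\ell})$ gradient time.*

For convex samples one can take $\ell=\mu$, which recovers the costs of Theorem 3 up to logarithms. The choice $\ell=L$ is always valid. Thus, in the full setting of [1], a halving costs at most $(1+\delta)\sqrt\kappa$ rounds and $J\sqrt\kappa$ gradients up to logarithms, with no restriction on $\delta$.

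## 6 Conclusions

For convex sample costs, reaching the optimal learning error takes $\delta+\min\{\sqrt\kappa,\sqrt{W/B}\}$ compressed rounds, up to logarithmic factors. This can be achieved together with accelerated variance reduction.

The results concern orders of growth. We chose constants for ease of verification, and they are very large (the proof gives $C_1=2^{51}$), so the stated parameters are not a practical tuning. The lower bound in $\delta$ is a worst case over compressors. We do not claim that Theorem 4 is optimal for non-convex samples.

## References

[1] H. Zhu and Q. Ling, "BROADCAST: Reducing both stochastic and compression noise to robustify communication-efficient federated learning," arXiv:2104.06685, 2021.

[2] E. Gorbunov, S. Horváth, P. Richtárik, and G. Gidel, "Variance reduction is an antidote to Byzantines," ICLR, 2023.

[3] A. Rammal, K. Gruntkowska, N. Fedin, E. Gorbunov, and P. Richtárik, "Communication compression for Byzantine robust learning: New efficient algorithms and improved rates," AISTATS, 2024.

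[4] Y. Li, C. Liu, and Y. Yi, "Accelerating Byzantine-robust distributed learning with compressed communication via double momentum and variance reduction," arXiv:2603.15144, 2026.

[5] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

[6] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," arXiv:2602.03329, 2026.

[7] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," ICLR, 2022.

[8] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," NeurIPS, 2023.

[9] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" NeurIPS, 2023.

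[10] L. Condat, A. Maranjyan, and P. Richtárik, "LoCoDL: Communication-efficient distributed learning with local training and compression," arXiv:2403.04348, 2024.

[11] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," J. Math. Imaging Vision, 2011.

[12] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," Math. Program., 2020.

[13] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," NeurIPS, 2018.

[14] D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu, "Online robust mean estimation," arXiv:2310.15932, 2023.

[15] M. Ivgi, O. Hinder, and Y. Carmon, "DoG is SGD's best friend: A parameter-free dynamic step size schedule," ICML, 2023.

[16] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," STOC, 2017.

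[17] K. Zhou, F. Shang, and J. Cheng, "A simple stochastic variance reduced algorithm with fast convergence rates," ICML, 2018.

[18] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269, 2019.

[19] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," JMLR, 2016.

[20] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," ICML, 2018.

[21] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," Ann. Statist., 2018.

[22] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[23] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

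[24] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," NeurIPS, 2015.

[25] D. Davis, D. Drusvyatskiy, L. Xiao, and J. Zhang, "From low probability to high confidence in stochastic convex optimization," JMLR, 2021.

## Appendix A Analysis of the Lower Bounds

Notation introduced here is local to this appendix. Unless stated otherwise, all samples of a worker equal its local cost. Put $\varepsilon:=C\rho\sigma^2/\mu^2$.

We first recall why the error $\rho\sigma^2/\mu^2$ is unavoidable. Give $B$ workers the cost $\frac\mu2(x-b)^2$, another $B$ the cost $\frac\mu2(x+b)^2$, and the rest $\frac\mu2x^2$. All follow the protocol, and either of the first two groups may be the Byzantine one. Then $x^*=\pm bB/R$, and the outer variation is $\mu^2b^2B(R-B)/R^2$. Setting the latter to $\sigma^2$ gives $|x^*|^2=\rho\sigma^2/\mu^2$. Any output has at least this mean squared error in one of the two cases.

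**Proof of Theorem 1, part 1.** We use a two-point contamination argument in the style of [21]. Let $\mathcal Q(x)=(1+\delta)x$ if a coin of bias $1/(1+\delta)$ succeeds, and $\mathcal Q(x)=0$ otherwise. This compressor has parameter $\delta$.

Suppose $N<(1+\delta)/(4000C)$. Call a worker *heard* if one of its $N$ coins succeeds. This has probability $\pi\le1/(4000C)$. Define
$$s:=\min\{1,200C\rho\},\qquad b^2:=\frac{200\varepsilon}{3s^2},\qquad\frac\beta{1-\beta}:=\pi s .$$
Since $\alpha=\rho/(1+2\rho)$, we have $s\le400C\alpha$ for either value of the minimum. Hence $\beta\le\alpha/10$.

Make each worker Byzantine independently with probability $\beta$. Every worker has a label $c\in\{0,b\}$ and follows the protocol for the cost $\frac\mu2(x-c)^2$. Byzantine workers draw their coins conditioned on being heard. Consider two worlds.

- In world 0, regular workers have label $0$ and Byzantine workers have label $b$.
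- In world 1, regular workers independently have label $b$ with probability $s$, and Byzantine workers have label $0$.

In both worlds a worker is unheard with probability $(1-\beta)(1-\pi)$, heard with label $b$ with probability $\beta$, and heard with label $0$ with probability $(1-\beta)\pi$. The coins of a heard worker have the same conditional law in all cases, and an unheard worker sends only zeros. So $\hat x$ has the same law in both worlds.

By Markov's inequality, there are more than $B$ Byzantine workers with probability at most $1/10$. In world 1, let $S$ count the regular workers with label $b$. If $s=1$, then $S=R$. If $s<1$, then $sW\ge200$ and $ES\in[0.95sW,sW]$, so Chebyshev's inequality gives $S\in[sW/2,3sW/2]$ except with probability $1/40$.

Outside these exceptional events, $S/R\in[s/2,3s]$. The outer variation $\mu^2b^2\frac SR(1-\frac SR)$ is then at most $\sigma^2$. Also $x^*=bS/R\ge sb/2$ and $\Delta_f\le300\mu\varepsilon$, so the problem is admissible. In world 0 we have $x^*=0$, and the problem is admissible whenever at most $B$ workers are Byzantine.

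One of the events $|\hat x|\ge sb/4$ and $|\hat x|<sb/4$ has probability at least $1/2$. So in one world, with probability at least $1/4$, the problem is admissible and $|\hat x-x^*|\ge sb/4$. Admissibility depends only on identities and labels. Conditioning on them, we find an admissible problem with mean squared error at least $s^2b^2/64>\varepsilon$, a contradiction. ∎

Parts 2 and 3 use a chain, as in [22, 23], with links of bounded slope. For an even dimension $p$, put $b^2:=32\varepsilon/p$. Let $H$ be the even convex function with $H(0)=0$ whose derivative is $2\mu p^2u$ clipped to $[-2\mu pb,2\mu pb]$. With the constant $x_0:=b$, define
$$f(x):=\frac\mu2\|x\|^2+\sum_{i=0}^{p-1}H(x_i-x_{i+1}),\qquad x=(x_1,\dots,x_p).$$
We call the $i$-th summand *link $i$*.

**Lemma 3.** *If $x$ vanishes beyond coordinate $p/2$, then $\|x-x^*\|^2\ge4\varepsilon$. Moreover, $f(0)-f(x^*)\le32p\mu\varepsilon$.*

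*Proof.* Clipping all coordinates to $[0,b]$ does not increase $f$, so $x^*\in[0,b]^p$. Summing the optimality conditions gives
$$H'(x^*_{i-1}-x^*_i)=\mu\sum_{j\ge i}x_j^*\le\mu pb .$$
Hence $x^*_{i-1}-x_i^*\le b/(2p)$, and every $x_i^*\ge b/2$. The last $p/2$ coordinates therefore contribute at least $pb^2/8=4\varepsilon$. Finally, $f\ge0$ and $f(0)=H(b)\le\mu p^2b^2$. ∎

In both remaining parts, $\mathcal Q$ is the identity and $p\le\sqrt\kappa$, so the condition on $\Delta_f$ holds.

**Proof of Theorem 1, part 2.** Suppose $1+32N^2\le\kappa$ and $2048N^2C\rho\le1$, and take $p=2N$. If $W$ is odd, let one Byzantine worker send zeros. Split the regular workers into two equal groups. One group holds $\frac\mu2\|x\|^2$ plus twice the even links, and the other holds $\frac\mu2\|x\|^2$ plus twice the odd links.

These costs have smoothness constant at most $\mu(1+8p^2)\le L$. Each coordinate of $\nabla f_\omega-\nabla f$ is at most $4\mu pb$ in absolute value. So the outer variation is at most $16\mu^2p^3b^2=2048N^2C\rho\sigma^2\le\sigma^2$.

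Moving a frontier from $i$ to $i+1$ by a gradient query requires link $i$, and no worker holds two consecutive links. The largest frontier therefore grows by at most one per round. By Lemma 3 the error is at least $4\varepsilon$, a contradiction.

Thus $33N^2>\kappa$ or $2048N^2C\rho>1$. For $\alpha\le1/4$ we have $\rho\le2\alpha$, and the claim follows. For $\alpha>1/4$ it follows from $N\ge1$. ∎

**Proof of Theorem 1, part 3.** Let $p$ be the largest even integer with $1+8Jp^2\le\kappa$, and put $t_0:=8\ln(18WN)$. For $C_0$ large enough, $p=\Omega(\sqrt{\kappa/J})$ and $N(1+t_0)\le p/4$.

All workers are regular. For each worker independently, assign each link to an independent uniform sample. A sample cost is $\frac\mu2\|x\|^2$ plus $J$ times its links. Then $f_\omega=f$, and the samples have smoothness constant at most $\mu(1+8Jp^2)\le L$.

Condition on the history before a round, and let $k$ be the largest frontier. No answer so far depends on the assignments of links $i>k$. When a worker's frontier reaches such an $i$ during the round, the location of its link $i$ is still uniform. Until the frontier moves again, queries can only exclude locations, one at a time. Call link $i$ *cheap* for this worker if it passes the link in this round with at most $J/2$ queries. Given what happened at earlier links, this has probability at most $1/2$.

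By the Azuma–Hoeffding inequality, at least $3t/4$ of the links $k+1,\dots,k+t$ are cheap with probability at most $e^{-t/8}$. Summing over workers, rounds and integers $t\ge t_0$ gives at most $9WNe^{-t_0/8}=1/2$.

Outside these events, a round that advances the largest frontier by $d$ has gradient time at least $\frac J8(d-1-t_0)$. Passing coordinate $p/2$ then takes total gradient time at least $Jp/32$. An algorithm that always uses less has mean squared error at least $2\varepsilon$ on average over the assignments, by Lemma 3. It therefore fails for some assignment. ∎

## Appendix B Analysis of the Local Steps

**Proof of Lemma 1.** Let $s^2:=\frac{C_\alpha}R\sum_{\omega\in\mathcal R}\|h_\omega-x\|^2$. Fewer than $R/C_\alpha$ regular points are farther than $s$ from $x$. So more than $R(1-1/C_\alpha)=R/(2-2\alpha)\ge W/2$ points lie within $s$ of $x$. Each of them has radius at most $2s$, and hence so does the selected point. Two majorities intersect, so the selected point is within $3s$ of $x$. ∎

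In Appendices B and C, a worker variable without the index $\omega$ denotes the stack of that variable over $\mathcal R$. Stacks carry the inner product $\langle z,z'\rangle:=\frac1R\sum_{\omega\in\mathcal R}\langle z_\omega,z'_\omega\rangle$. A vector of $\mathbb R^p$ is identified with the constant stack. The function $F(z):=\frac1R\sum_{\omega\in\mathcal R}f_\omega(z_\omega)$ is $L$-smooth and $\mu$-strongly convex, with gradient $(\nabla f_\omega(z_\omega))_\omega$.

Fix a reference stack $x^\circ$, put $y^\circ:=\nabla F(x^\circ)$, and define
$$D(z):=F(z)-F(x^\circ)-\langle y^\circ,z-x^\circ\rangle\ \ge\ \frac\mu2\|z-x^\circ\|^2 .$$

Within an epoch, expectations are conditional on its start. All iterates have finite second moments, by induction, because Lemmas 1 and 2 bound the master node's updates by quantities of regular workers. We use three standard facts.

- **(F1)** A convex $L$-smooth $\phi$ satisfies $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L[\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle]$.
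- **(F2)** Vector martingale differences $\xi^l$ satisfy $E\max_k\|\sum_{l\le k}\xi^l\|^2\le4\sum_lE\|\xi^l\|^2$ (Doob's inequality).
- **(F3)** If $0\le r^0\le r^1\le\cdots$, then $|\sum_{l\le k}r^ls^l|\le2r^k\max_{k'\le k}|\sum_{l\le k'}s^l|$ (summation by parts).

Let $G^i:=F(w^i)-F(a^i)-\langle\nabla F(a^i),w^i-a^i\rangle\ge0$, and define
$$U^i:=\frac{\|z^i-x^\circ\|^2}{2\gamma}+\frac1n\sum_{s<i}\Big[D(b^s)+\frac{G^s}{2\theta}\Big],\qquad U:=\max_{i\le I}U^i,\qquad Y:=\max_{k<K}\|\tilde y^k-y^\circ\|.$$
By convexity,
$$D(v^+)\le U/K.\tag6$$

**Lemma 4 (Local steps).** *There is a random variable $\Xi\ge0$ with $E\Xi\le EU/4$ such that, for all $0\le i\le I$ and $k=\lfloor i/n\rfloor$,*
$$U^i\le\frac{KD(v)}{32}+\Xi+\frac{\gamma Y^2}2+\sum_{l<k}\Big[\langle\tilde y^l-y^\circ,u^{l+1}-x^\circ\rangle-\frac{\|u^{l+1}-u^l\|^2}{2\gamma}\Big].$$

*Proof.* The choices (1) give
$$\theta\le\frac12,\qquad\frac{L\theta\gamma}n=\frac{2^{18}J\kappa}{I^2}\le2^{-12}.\tag7$$

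*One step.* Let step $s$ belong to block $l$. We have
$$b^s-a^s=\theta(z^{s+1}-z^s)=\theta(z^{s+1}-x^\circ)+\theta(x^\circ-a^s)+(1-\theta)(w^s-a^s).$$
Smoothness and convexity of $D$, with $D(x^\circ)=0$, give
$$D(b^s)\le(1-\theta)\big[D(w^s)-G^s\big]+\theta\langle\nabla F(a^s)-y^\circ,z^{s+1}-x^\circ\rangle+\frac{L\theta^2}2\|z^{s+1}-z^s\|^2.\tag8$$
Put $\xi^s:=g^s-\nabla F(a^s)$. By (2),
$$\nabla F(a^s)=\tilde y^l+\frac{u^l-z^{s+1}}\gamma+\frac n\gamma(z^s-z^{s+1})-\xi^s .$$
Substitute this into (8), and use
$$2\langle z^s-z^{s+1},z^{s+1}-x^\circ\rangle=\|z^s-x^\circ\|^2-\|z^{s+1}-x^\circ\|^2-\|z^{s+1}-z^s\|^2,$$
$$-\langle\xi^s,z^{s+1}-z^s\rangle\le\frac\gamma n\|\xi^s\|^2+\frac n{4\gamma}\|z^{s+1}-z^s\|^2 .$$
By (7), the resulting coefficient of $\|z^{s+1}-z^s\|^2$ is nonpositive. With $\psi_l(z):=\langle\tilde y^l-y^\circ+(u^l-z)/\gamma,\ z-x^\circ\rangle$, we obtain
$$\begin{aligned}\frac{D(b^s)-(1-\theta)D(w^s)}\theta+\frac{G^s}{2\theta}\le{}&\psi_l(z^{s+1})+\frac n{2\gamma}\big(\|z^s-x^\circ\|^2-\|z^{s+1}-x^\circ\|^2\big)\\&-\langle\xi^s,z^s-x^\circ\rangle+\frac\gamma n\|\xi^s\|^2.\end{aligned}\tag9$$

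*Summation.* Each anchor is used for at most $J$ steps. Each anchor after the first is the average of the preceding $J$ points $b^s$. Hence $\sum_{s<i}D(w^s)\le JD(v)+\sum_{s<i}D(b^s)$. Summing (9) over $s<i$ and dividing by $n$ gives
$$U^i\le\frac{\|v-x^\circ\|^2}{2\gamma}+\frac{JD(v)}{\theta n}+\Xi+\frac1n\sum_{s<i}\psi_{\lfloor s/n\rfloor}(z^{s+1}),$$
where
$$\Xi:=\frac1n\max_{i\le I}\Big|\sum_{s<i}\langle\xi^s,z^s-x^\circ\rangle\Big|+\frac\gamma{n^2}\sum_{s<I}\|\xi^s\|^2 .$$
Since $\psi_l$ is concave, a complete block $l<k$ contributes at most
$$\psi_l(u^{l+1})=\langle\tilde y^l-y^\circ,u^{l+1}-x^\circ\rangle+\frac{\|u^l-x^\circ\|^2-\|u^{l+1}-x^\circ\|^2-\|u^{l+1}-u^l\|^2}{2\gamma}.$$
An incomplete block $k$, if present, contributes at most
$$\max_z\psi_k(z)=\frac\gamma4\Big\|\tilde y^k-y^\circ+\frac{u^k-x^\circ}\gamma\Big\|^2\le\frac{\gamma Y^2}2+\frac{\|u^k-x^\circ\|^2}{2\gamma}.$$
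The terms $\|u^l-x^\circ\|^2$ telescope. The initial terms total
$$\frac{\|v-x^\circ\|^2}\gamma+\frac{JD(v)}{\theta n}\le(2^{-11}+2^{-6})KD(v)\le\frac{KD(v)}{32}.$$
This proves the stated inequality.

*The noise.* The $\xi^s$ are martingale differences. Applying (F1) to each sample gives $E\|\xi^s\|^2\le2L\,EG^s$, so
$$\sum_{s<I}E\|\xi^s\|^2\le4L\theta n\,EU .$$
Let $\varrho^s:=\max_{s'\le s}\|z^{s'}-x^\circ\|\le\sqrt{2\gamma U}$ and $X:=\max_i|\sum_{s<i}\langle\xi^s,(z^s-x^\circ)/\varrho^s\rangle|$. By (F2), $EX^2\le4\sum_sE\|\xi^s\|^2$. By (F3), the first term of $\Xi$ is at most
$$\frac2n\sqrt{2\gamma U}\,X\le\frac U8+\frac{16\gamma X^2}{n^2}.$$
Therefore $E\Xi\le(\frac18+260L\theta\gamma/n)EU\le EU/4$, by (7). ∎

**Lemma 5 (Successive epochs).** *Suppose that every epoch satisfies, for a constant $\epsilon\ge0$,*
$$ED(v^+)\le\frac14D(v)+\frac\mu{32}\|h-x^\circ\|^2+\epsilon.\tag{10}$$
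*Then the stack $h^t$ after $t$ epochs satisfies $E\|h^t-x^\circ\|^2\le\big(6\cdot2^{-t}D(\hat x^0)+16\epsilon\big)/\mu$.*

*Proof.* The compressor in (3) has parameter at most $1/8$. Hence
$$E\|h^+-x^\circ\|^2\le E\|v^+-x^\circ\|^2+\frac18E\|v^+-h\|^2\le\frac5{2\mu}ED(v^+)+\frac14\|h-x^\circ\|^2 .$$
For the Lyapunov function $T:=D(v)+\frac\mu4\|h-x^\circ\|^2$, this gives
$$ET^+\le2ED(v^+)+\frac\mu{16}\|h-x^\circ\|^2\le\frac T2+2\epsilon .$$
Initially $T\le\frac32D(\hat x^0)$. Iterating proves the claim. ∎

**Proof of Theorem 2.** Let $x_\omega^\circ$ minimize $f_\omega$. Then $y^\circ=\tilde y^0=0$ and $Y=0$. Lemma 4 gives $EU\le D(v)/24$, so (10) holds with $\epsilon=0$, by (6). Strong convexity gives
$$\|x^\circ-x^*\|^2\le\frac{\sigma_*^2}{\mu^2},\qquad D(\hat x^0)\le\Delta_f+\frac{\sigma_*^2}{2\mu}.$$
By Lemma 1,
$$\|\hat x^t-x^*\|^2\le9C_\alpha\Big(3\|h^t-x^\circ\|^2+\frac32\|x^\circ-x^*\|^2\Big).$$
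Now apply Lemma 5. ∎

## Appendix C Analysis of SIFT

**Proof of Lemma 2.** Put $V:=\sum_{\omega\in\mathcal R}(M_\omega^k)^2$. Since $\Gamma^l\ge\bar M^l$, at most $2B$ workers are rejected at any step. At least $B+1$ of the $2B+1$ largest loads are regular, so
$$\Gamma^l\le\Gamma_*:=2\sqrt{V/B}\qquad\text{for all }l\le k.$$
Let $c_\omega^l$ be the indicator of $\omega\in\mathcal A^l$. By summation by parts, the vector to be bounded equals
$$\sum_{\omega\in\mathcal A^k\setminus\mathcal R}S_\omega^k-\sum_{\omega\in\mathcal R\setminus\mathcal A^k}S_\omega^k+\sum_{l=1}^k\sum_{\omega\in\mathcal W}(c_\omega^{l-1}-c_\omega^l)S_\omega^{l-1}.$$
The first sum has norm at most $B\Gamma_*$. The second has norm at most $\sqrt{2BV}$, by the Cauchy–Schwarz inequality.

If $c_\omega^{l-1}\ne c_\omega^l$, the worker is accepted at step $l-1$ or step $l$, so $\|S_\omega^{l-1}\|\le\Gamma^l$. Consider a maximal interval of steps on which the threshold is constant. Loads never decrease, so the rejected set only grows within this interval. At most $2B$ workers are readmitted at its first step, and at most $2B$ become rejected during it. The interval thus contributes at most $4B$ times its threshold.

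Successive positive thresholds more than double, so they sum to at most $2\Gamma_*$. The total norm is at most $9B\Gamma_*+\sqrt{2BV}\le20\sqrt{BV}$. ∎

Now let $\alpha\le1/4$. Take $x^\circ=x^*$ and write $y^*$ for $y^\circ$. Then $\|y^*\|=\sigma_*$, and $y^*$ is orthogonal to constant stacks. Define
$$e^k:=\frac1R\sum_{\omega\in\mathcal A^k}q_\omega^k-\frac1R\sum_{\omega\in\mathcal R}\tilde y_\omega^k,\qquad\mathcal E:=\max_{k<K}\Big\|\sum_{l\le k}\Lambda^le^l\Big\|.$$

**Lemma 6 (Aggregation error).** *$E\mathcal E^2\le2^{15}\alpha K^2(\sigma_*^2+EY^2)$.*

*Proof.* Put $A^2:=2\sigma_*^2+2EY^2$, so that $E\|\tilde y^k\|^2\le A^2$ for all $k$. For a regular worker,
$$M_\omega^{K-1}\le\sqrt3\sum_{k<K}\|\tilde y_\omega^k\|+\max_{k<K}\Big\|\sum_{l\le k}\Lambda^l(q_\omega^l-\tilde y_\omega^l)\Big\|.$$
Both $\Lambda^l$ and $\tilde y_\omega^l$ are determined before the compression at step $l$. So the last sum is a martingale. By (F2) and $\delta/m\le K$, the mean square of its maximum, averaged over $\mathcal R$, is at most $12K^2A^2$. Minkowski's inequality gives
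$$\Big(E\,\frac1R\sum_{\omega\in\mathcal R}(M_\omega^{K-1})^2\Big)^{1/2}\le3\sqrt3\,KA .$$

Split $e^l$ into the filter error and the average compression error $\frac1R\sum_{\omega\in\mathcal R}(q_\omega^l-\tilde y_\omega^l)$. By Lemma 2, the first part contributes at most $60\sqrt3\sqrt{B/R}\,KA$ to $(E\mathcal E^2)^{1/2}$. By (F2) and independence across workers, the second contributes at most $2\sqrt3\,KA/\sqrt R$. Since $B\ge1$ and $B/R\le4\alpha/3$, the sum is at most $124\sqrt\alpha\,KA\le2^7\sqrt\alpha\,KA$. ∎

**Proof of Theorem 3.** For $\alpha>1/4$, the result follows from Theorem 2 and $C_\alpha<6\rho$. Let $\alpha\le1/4$. The choices (1) and (5) give
$$\gamma\eta\le2^{-8},\qquad\alpha\gamma\eta K^2\le2^{-28}.\tag{11}$$
We bound the largest value of a Lyapunov function over the epoch,
$$Z:=\max_{0\le i\le I}\Big[U^i+\frac{\|x^k-x^*\|^2}{2\gamma}+\frac{\|y^k-y^*\|^2}{2\eta}\Big],\qquad k=\lfloor i/n\rfloor .$$

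*Step 1: the multipliers.* Let $d^k:=x^k-u^k$. Then $\tilde y^k=y^k+\eta d^k$ and $y^{k+1}=y^k+\eta d^{k+1}$. Expanding the squares gives
$$\langle\tilde y^k-y^*,d^{k+1}\rangle=\frac{\|y^{k+1}-y^*\|^2-\|y^k-y^*\|^2}{2\eta}-\frac\eta2\|d^{k+1}-d^k\|^2+\frac\eta2\|d^k\|^2.\tag{12}$$
For $k\ge1$ we have $\tilde y^k=2y^k-y^{k-1}$. For $k=0$ we have $\eta\|d^0\|\le2\eta\sqrt{2\gamma Z}\le\sqrt{2\eta Z}$. Hence $Y\le3\sqrt{2\eta Z}$, and so
$$Y^2\le18\eta Z,\qquad\frac{\gamma Y^2}2\le\frac Z8.\tag{13}$$

*Step 2: the master node.* Put $\gamma':=\gamma R/W\in[3\gamma/4,\gamma]$. The average of $\tilde y_\omega^k$ over $\mathcal R$ equals $(x^k-x^{k+1})/\gamma'-e^k$. Young's inequality for $\langle e^k,x^{k+1}-x^k\rangle$ gives
$$\begin{aligned}\langle\tilde y^k-y^*,x^{k+1}-x^*\rangle\le{}&\frac{\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2}{2\gamma'}-\frac{\|x^{k+1}-x^k\|^2}{4\gamma}\\&-\langle e^k,x^k-x^*\rangle+\gamma\|e^k\|^2.\end{aligned}\tag{14}$$

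*Step 3: summation.* Since $u^{k+1}-x^*=(x^{k+1}-x^*)-d^{k+1}$, subtracting (12) from (14) bounds the inner products in Lemma 4. By (11),
$$\frac\eta2\|d^{k+1}-d^k\|^2\le\frac{\|x^{k+1}-x^k\|^2}{4\gamma}+\frac{\|u^{k+1}-u^k\|^2}{2\gamma},$$
so this term is cancelled by the negative terms in (14) and Lemma 4. Telescoping and maximizing over $i$ gives
$$Z\le\frac{KD(v)}{32}+\frac{2\|x^0-x^*\|^2}{3\gamma}+\frac{\|y^0-y^*\|^2}{2\eta}+\Xi+\frac Z8+\Xi',\tag{15}$$
where
$$\Xi':=\max_{k<K}\Big|\sum_{l\le k}\langle e^l,x^l-x^*\rangle\Big|+\gamma\sum_{l<K}\|e^l\|^2 .$$

*Step 4: the aggregation error.* The three components of $\Lambda^l$ show that, for every $k$,
$$\Big\|\sum_{l\le k}e^l\Big\|\le\mathcal E,\qquad\Big|\sum_{l\le k}\langle e^l,\nu^l\rangle\Big|\le\mathcal E,\qquad\sum_{l\le k}\|e^l\|^2\le\mathcal E^2 .$$
Write $x^l-x^*=(x^0-x^*)+r^l\nu^l$. Here $\|x^0-x^*\|\le\sqrt{2\gamma Z}$ and $r^l\le2\sqrt{2\gamma Z}$. By (F3),
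$$\Xi'\le5\sqrt{2\gamma Z}\,\mathcal E+\gamma\mathcal E^2\le\frac Z4+51\gamma\mathcal E^2 .$$
Lemma 6, (13) and (11), together with $51\cdot18\le2^{10}$, give
$$51\gamma E\mathcal E^2\le2^{21}\alpha\gamma K^2\sigma_*^2+2^{25}\alpha\gamma\eta K^2EZ\le2^{33}\frac{K\alpha\sigma_*^2}\mu+\frac{EZ}8 .$$

*Step 5: contraction.* Take expectations in (15), using $E\Xi\le EZ/4$. The multiples of $EZ$ on the right add up to $\frac14+\frac18+\frac14+\frac18=\frac34$. Since $C_\alpha\le3$, Lemma 1 gives $\|x^0-x^*\|^2\le27\|h-x^*\|^2$. With (6), we obtain
$$ED(v^+)\le\frac{EZ}K\le\frac{D(v)}8+\frac{72\mu}{2^{12}}\|h-x^*\|^2+\frac{2\|y^0-y^*\|^2}\lambda+2^{35}\frac{\alpha\sigma_*^2}\mu .$$
If $\lambda=32L$, then (F1) bounds the third term by $D(v)/8$. Otherwise $y^0=0$, and this term equals $2^{41}\alpha\sigma_*^2/\mu$. In both cases (10) holds with $\epsilon=2^{42}\alpha\sigma_*^2/\mu$. Since $D(\hat x^0)=\Delta_f$, Lemmas 1 and 5 give
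$$E\|\hat x^t-x^*\|^2\le27E\|h^t-x^*\|^2\le162\cdot2^{-t}\frac{\Delta_f}\mu+2^{51}\frac{\alpha\sigma_*^2}{\mu^2}.$$
As $\alpha\le\rho$, this is the claimed bound.

*Step 6: cost.* By (5), $K=O(\min\{\sqrt\kappa,\sqrt{W/B}\})$. An epoch takes $Km+\lceil8(1+\delta)\rceil=O(\delta+K)$ rounds. All regular workers follow the same schedule, so the gradient time is at most $3I+J=O(J+\sqrt{J\kappa})$. ∎

## Appendix D Analysis without Local Convexity

We combine an accelerated proximal loop [24] with geometrically increasing regularization [25]. For $s\ge\ell$ and $c\in\mathbb R^p$, define
$$\phi_s(c):=\min_x\{f(x)+s\|x-c\|^2\}-f(x^*),$$
and let $P_s(c)$ be the minimizer.

**Lemma 7 (Inexact proximal step).** *Let $\tau:=\sqrt{\mu/(4\ell)}$. In $O(\log(C_\alpha\kappa))$ epochs, each with the cost stated in Theorem 4, SIFT returns a point $\hat P_s(c)$ with*
$$E\|\hat P_s(c)-P_s(c)\|^2\le\frac{\tau^4}{24}\|c-P_s(c)\|^2+\frac{C_1\rho\sigma^2}{s^2}.$$

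*Proof.* The costs $f_{\omega,j}+s\|\cdot-c\|^2$ are $s$-strongly convex and $(L+2s)$-smooth. Their condition number is at most $3L/\ell$. The added term is common to all workers, so the outer variation at $P_s(c)$ is at most $\sigma^2$. Started at $c$, the initial gap is at most $\frac{L+2s}2\|c-P_s(c)\|^2$. Apply Theorem 3. ∎

**Proof of Theorem 4.** The Moreau envelope $\phi:=\phi_\ell$ has minimum value $0$ at $x^*$ and gradient $2\ell(c-P_\ell(c))$. It is $L'$-smooth with $L':=2\ell$. It is strongly convex with constant $(1/\mu+1/(2\ell))^{-1}\ge\mu':=\mu/2$. Note that $\tau^2=\mu'/L'$.

*First stage.* Starting from $x=z=\hat x^0$, repeat the following step $\lceil4t/\tau\rceil$ times:
$$c=\frac{x+\tau z}{1+\tau},\qquad g=L'\big(c-\hat P_\ell(c)\big),\qquad x^+=c-\frac g{L'},\qquad z^+=(1-\tau)z+\tau c-\frac\tau{\mu'}g .$$
Let $\Psi:=\phi(x)+\frac{\mu'}2\|z-x^*\|^2$.

Suppose first that $g=\nabla\phi(c)$. Then $\phi(x^+)\le\phi(c)-\|g\|^2/(2L')$. Using $\tau(z-c)=c-x$, we also have
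$$\frac{\mu'}2\|z^+-x^*\|^2\le\frac{\mu'}2\big[(1-\tau)\|z-x^*\|^2+\tau\|c-x^*\|^2\big]-\langle g,\tau(c-x^*)+(1-\tau)(c-x)\rangle+\frac{\|g\|^2}{2L'}.$$
Add these two inequalities. Strong convexity between $c$ and $x^*$, and convexity between $c$ and $x$, give $\Psi^+\le(1-\tau)\Psi$.

Now let $g=\nabla\phi(c)+e$. By (F1), $\sqrt\phi$ is $\sqrt{L'/2}$-Lipschitz. So the error changes $\sqrt{\Psi^+}$ by at most $\|e\|/\sqrt{L'}$, and Young's inequality gives
$$\Psi^+\le\Big(1-\frac\tau2\Big)\Psi+\frac{3\tau}{\mu'}\|e\|^2 .$$
Lemma 7 gives $E\|e\|^2\le\frac{\tau^4}{24}\|\nabla\phi(c)\|^2+4C_1\rho\sigma^2$. Also $\|\nabla\phi(c)\|^2\le L'^2\|c-x^*\|^2\le2L'^2\Psi/\mu'$. Therefore
$$E\Psi^+\le\Big(1-\frac\tau4\Big)\Psi+\frac{12\tau C_1\rho\sigma^2}{\mu'}.$$
Initially $\Psi\le\frac32\Delta_f$. The final $x$, which we call $c_0$, thus satisfies
$$E\phi_\ell(c_0)\le\frac32\,2^{-t}\Delta_f+\frac{96C_1\rho\sigma^2}\mu .$$

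*Second stage.* Put $s_i:=2^i\ell$. While $s_i<L$, set $c_{i+1}:=\hat P_{s_i}(c_i)$. Return the last point as $\hat x$. With $P_i:=P_{s_i}(c_i)$, Lemma 7 gives, conditionally on the past,
$$E\phi_{s_{i+1}}(c_{i+1})\le f(P_i)-f(x^*)+2s_iE\|c_{i+1}-P_i\|^2\le\phi_{s_i}(c_i)+\frac{2C_1\rho\sigma^2}{s_i}.$$
These increments sum to at most $4C_1\rho\sigma^2/\mu$. At the last index $s_i\ge L$, so smoothness gives
$$f(c_i)-f(x^*)\le2\big(f(P_i)-f(x^*)\big)+L\|c_i-P_i\|^2\le2\phi_{s_i}(c_i).$$
Taking expectations proves the error bound. The two stages call Lemma 7 $O(t\sqrt{\ell/\mu}+\log\kappa)$ times in total, which gives the stated cost. ∎
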